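# Locally Best Low Multilinear Rank Approximation in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rayleigh quotient and Newton iterations for low multilinear rank approximation converge quadratically near a nonsingular solution. We show that, for noisy tensors, such a neighbourhood can be reached in polynomial time. Take any real tensor of fixed order, with norm at most 1 and dimensions at most $N$, and add Gaussian noise of level $\sigma\le1$. For all admissible ranks, a randomized algorithm computes a nondegenerate locally best approximation to accuracy $\varepsilon$, with probability at least $1-\delta$. It uses $\mathrm{poly}(N/\sigma\delta)$ operations in real arithmetic, followed by $O(\log\log(1/\varepsilon))$ Newton steps. No spectral gap is assumed. We give variants for dimensionality reduction in ICA.

## 1 Introduction

In Independent Component Analysis (ICA) with many sensors and few sources, the signal subspace can be estimated without prewhitening from a low multilinear rank approximation of a tensor of statistics. De Lathauwer, Hoegaerts and Vandewalle [10] called for numerical routines that would do for ICA what eigenvalue solvers do for Principal Component Analysis. They derived a Grassmann-Rayleigh Quotient Iteration (GRQI) and proved that it converges quadratically near a solution at which its linear system is nonsingular.

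An eigenvalue solver offers more. It needs no good starting point, and its total cost is polynomial in the dimension and in the number of correct digits. For tensors the globally best approximation is NP-hard to compute [14], so the reasonable goal is a locally best one. The question is whether one can efficiently reach a point from which quadratic convergence starts.

Earlier results leave this open. Alternating and trust-region methods have convergence guarantees [9, 16, 18], and generic rank-1 problems are known to give linear or quadratic asymptotic rates [15, 17]. These results give no polynomial bound on the time before the fast phase begins. General bounds for optimization on manifolds [5] are polynomial in $1/\varepsilon$, and they yield a small gradient, which need not mean a nearby solution. Statistical guarantees require a strong signal [21]. The homotopy methods developed for Smale's 17th problem compute complex solutions [6, 7], and the real results of [19] concern underdetermined systems. Finally, a Gaussian tensor has on average exponentially many local optima [3], so a union bound over all solutions does not give useful condition estimates.

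We answer the question in the smoothed model of Spielman and Teng [20], for every fixed order and all dimensions and admissible ranks (Theorem 1). To our knowledge the result is new even for the computation of one real eigenvector of a Gaussian supersymmetric tensor. The approximation obtained is at least as good as that of any prescribed starting procedure, such as the truncated Higher-Order Singular Value Decomposition (HOSVD) [8]. The degree of our polynomial is large, and we claim no practical speed-up.

The algorithm generates a random walk that ends at the given tensor, and it improves an approximation along this walk. The objective is bounded and the steps have mean zero, so the total expected improvement is bounded. At a nearly degenerate point, however, one random step creates an unusually large improvement. Such points are therefore rarely visited. Because the input is noisy, the end of the walk behaves like a typical time.

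Related sensitivity arguments have been used for *global* optima and equilibrium states [1, 4]. Random-walk perturbations are used in online learning [11], and paths of Gaussian problems underlie [7]. Here these ideas control a local optimum that an algorithm can actually find. A second argument is needed to keep the core tensor away from rank deficiency.

Section 2 contains definitions and three deterministic lemmas. The algorithm is presented and analysed in Sect. 3. Section 4 treats the ICA variants, and Sect. 5 concludes.

*Notation.* Vectors are capitals, matrices are bold capitals and tensors are calligraphic. Norms are Euclidean or Frobenius, except that Hessians and Jacobians carry the spectral norm. The $r$th largest singular value is $\mathrm{sv}_r$. We count exact real operations. Gaussian sampling has unit cost, and symmetric eigenvalue decompositions and matrix exponentials have polynomial cost.

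Throughout, $N\ge2$ bounds the dimensions and $\sigma,\delta\in(0,1]$. From now on, $x\lesssim y$ and $x=O(y)$ mean that $|x|\le(N/\sigma\delta)^c\,y$, where $c$ depends only on the order of the tensors. These factors never depend on the small parameter $\theta$ introduced in Sect. 3.

## 2 Basic Definitions

To treat all symmetries at once, we divide the modes into $p$ groups. Group $n$ has $d_n$ modes of dimension $I_n\le N$, and the order $d=\sum d_n$ is fixed. Let $\mathbb T$ be the space of real tensors that are invariant under index permutations within each group. Ordinary third-order tensors correspond to $p=3$ and $d_n=1$.

Using an orthonormal basis, we identify $\mathcal A\in\mathbb T$ with a vector $A\in\mathbb R^D$. Apart from the symmetry, the entries of a standard Gaussian tensor are independent, with variances between $1/d!$ and 1.

Choose ranks $1\le R_n\le I_n$. A group is *reduced* if $R_n<I_n$, and we assume that at least one group is reduced. The ranks are *admissible* if every reduced group with $d_n=1$ satisfies

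$$R_n\le\prod_{m\ne n}\binom{R_m+d_m-1}{d_m}.$$

For ordinary third-order tensors these are the conditions $R_1\le R_2R_3$, etc. If they fail, no tensor has the prescribed ranks.

Let $\mathbf X=(\mathbf X^{(1)},\dots,\mathbf X^{(p)})$, where $\mathbf X^{(n)}\in\mathbb R^{I_n\times R_n}$ has orthonormal columns. The *core* $\mathcal B$ is obtained by multiplying $\mathcal A$ by $\mathbf X^{(n)T}$ in each mode of each group $n$. Multiplication by $\mathbf X^{(n)}\mathbf X^{(n)T}$ instead defines an orthogonal projector $\Pi_{\mathbf X}$ on $\mathbb T$. Minimizing $\|\mathcal A-\Pi_{\mathbf X}\mathcal A\|$ amounts to maximizing

$$g(\mathbf X,A)=\|\Pi_{\mathbf X}\mathcal A\|^2=\|\mathcal B\|^2 \tag{1}$$

on a product of Grassmann manifolds. With $\mathbf B_{(n)}$ the unfolding of the core along a mode of group $n$, put

$$\tau_n=\mathrm{sv}_{R_n}(\mathbf B_{(n)}),\qquad \tau=\min_{n\text{ reduced}}\tau_n .$$

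**Local coordinates.** We keep with each $\mathbf X^{(n)}$ an orthogonal completion $\mathbf Q^{(n)}=(\mathbf X^{(n)}\ \ \mathbf X^{(n)}_\perp)$. For $\Delta=(\Delta_n)$ with $\Delta_n\in\mathbb R^{(I_n-R_n)\times R_n}$, define $\mathbf X\oplus\Delta$ by

$$\mathbf Q^{(n)}\ \leftarrow\ \mathbf Q^{(n)}\exp\begin{pmatrix}\mathbf 0&-\Delta_n^T\\ \Delta_n&\mathbf 0\end{pmatrix}.$$

This is a geodesic step of length $\|\Delta\|$. Let $G$ and $\mathbf H$ be the gradient and Hessian of $\Delta\mapsto g(\mathbf X\oplus\Delta,A)$ at zero.

Put $M=1+2\sqrt{(D+2)/\delta}$. There is an $L$ with $1\le L\lesssim1$ such that, for $\|A\|\le M$, we have $\|\mathbf H\|\le L$ and

$$
\begin{aligned}
|g(\mathbf X\oplus\Delta)-g(\mathbf X)-G^T\Delta-\tfrac12\Delta^T\mathbf H\Delta|&\le L\|\Delta\|^3,\\
\|G(\mathbf X\oplus\Delta)-G-\mathbf H\Delta\|&\le L\|\Delta\|^2,\\
\|\mathbf H(\mathbf X\oplus\Delta)-\mathbf H\|&\le L\|\Delta\|.
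\end{aligned}\tag{2}
$$

These are Taylor bounds for a polynomial of fixed degree in orthogonal matrices. The linear term in the second line is $\mathbf H\Delta$ because the commutator of two generators is block diagonal and does not move the subspaces.

The *Newton step* is $\mathbf X\leftarrow\mathbf X\oplus(-\mathbf H^{-1}G)$. This is the Newton–Grassmann method [12]. Its linear system is that of the GRQI in projected form: one imposes constraint (10) of [10] and multiplies equation (11) of [10], and its analogues, by $\mathbf X_\perp^{(n)T}$. We use this form throughout.

**Lemma 1.** *Suppose that $\|A\|\le M$ and, for some $\gamma>0$,*

$$\mathbf H\preceq-\gamma\mathbf I,\qquad\|G\|\le\gamma^2/(8L).\tag{3}$$

*Then the Newton iterates converge to a stationary point $\mathbf X_*$ with $\mathbf H(\mathbf X_*)\preceq-\frac\gamma2\mathbf I$ and $g(\mathbf X_*)\ge g(\mathbf X)$. After $i$ steps the distance to $\mathbf X_*$ is at most $(\gamma/L)2^{-2^i}$.*

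*Proof.* Put $u_i=4L\|G_i\|/\gamma^2$, so that $u_0\le1/2$. As long as $\mathbf H_i\preceq-\frac\gamma2\mathbf I$, we have $\|\Delta_i\|\le\gamma u_i/(2L)$, and (2) gives $u_{i+1}\le u_i^2$. The total step length is then at most $\gamma/(2L)$, which preserves the bound on the Hessian. Summing the remaining steps gives the distance estimate. Each step increases $g$ by at least $(\gamma/4-L\|\Delta_i\|)\|\Delta_i\|^2\ge0$. □

The response of the gradient to a change in the data is measured by

$$\mathbf J=\partial G/\partial A,\qquad\rho=\min_{\|\Delta\|=1}\|\mathbf J^T\Delta\|.$$

**Lemma 2.** *We have $\|(\mathbf I-\Pi_{\mathbf X})\mathbf J^T\Delta\|\ge2\tau\|\Delta\|$. In particular, $\rho\ge2\tau$.*

*Proof.* Let $\dot\Pi$ be the derivative of $\Pi=\Pi_{\mathbf X}$ in direction $\Delta$. Then $\mathbf J^T\Delta=2\dot\Pi\mathcal A$ and $(\mathbf I-\Pi)\dot\Pi=\dot\Pi\Pi$. The tensor $\dot\Pi\Pi\mathcal A$ is a sum with one term for each mode of a reduced group. In that term, the core is multiplied by $\mathbf X_\perp^{(n)}\Delta_n$ in that mode and by the matrices $\mathbf X^{(m)}$ in the others. The terms are mutually orthogonal, so

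$$\|\dot\Pi\Pi\mathcal A\|^2=\sum_nd_n\|\Delta_n\mathbf B_{(n)}\|^2\ge\tau^2\|\Delta\|^2.\qquad\square$$

**Exchanges.** In each reduced group, rotate the columns of $\mathbf X^{(n)}$ so that the last row of $\mathbf B_{(n)}$ has norm $\tau_n$. Form all nonempty sums of at most $d_n$ of the columns $R_n,\dots,I_n$ of $\mathbf Q^{(n)}$, with repetitions allowed, and normalize them. An *exchange* replaces the last column of each reduced $\mathbf X^{(n)}$ by one of these vectors, possibly the same column. There are at most $(N+1)^d$ exchanges.

**Lemma 3.** *Let $S$ be a set of reduced groups with $\tau_n\le\eta$ for $n\in S$. Suppose that no exchange increases $g$ by more than $\eta^2$. Express $\mathcal A$ in the bases $\mathbf Q^{(n)}$. Consider an entry whose indices are at most $R_n$ in every group $n\notin S$, and which has an index at least $R_n$ in some group $n\in S$. This entry is $O(\eta)$.*

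*Proof.* Take an exchange that changes nothing outside $S$. Only core entries with an index $R_n$ in a group $n\in S$ are affected. Their sum of squares is at most $d\eta^2$ before the exchange, hence at most $(d+1)\eta^2$ after it.

A symmetric $e$-linear form $f$ satisfies

$$f(Q_1,\dots,Q_e)=\frac1{e!}\sum_{\emptyset\ne K\subseteq\{1,\dots,e\}}(-1)^{e-|K|}f(Q_K,\dots,Q_K),\qquad Q_K=\sum_{k\in K}Q_k .$$

Apply this in each group $n\in S$ to the indices that are at least $R_n$. The entry in question becomes a combination of affected entries of exchanged cores. The number of terms and their coefficients are bounded in terms of $d$. □

## 3 A Random-Walk Initialization

For small $\theta$ and $0<\rho_0\le\theta$, we set

$$s=\theta^6\rho_0^4,\qquad h=\frac{s}{\theta^2\rho_0},\qquad\gamma=\frac{\theta^2\rho_0^2}2,\qquad\omega=\frac{\sigma\delta}{4\sqrt D},\qquad T=\left\lceil\frac{\omega^2}{s^2}\right\rceil.\tag{4}$$

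We always take $\theta=(N/\sigma\delta)^{-c_0}$, where $c_0$ is a sufficiently large constant depending on $d$. In particular, $Ts^2\le2\omega^2$ and $1/T\lesssim s^2$.

The *neighbours* of $\mathbf X$ for the data $A$ are:

- the gradient step $\mathbf X\oplus(G/L)$;
- the two points $\mathbf X\oplus(\pm hV)$, where $V$ is a unit eigenvector for the largest eigenvalue of $\mathbf H$;
- all exchanges.

Let $\mathrm{start}(A)$ be any fixed measurable rule that returns a point $\mathbf X$, for instance the truncated HOSVD. Ties and choices of bases are resolved by fixed rules. The algorithm is given in Table 1.

**Table 1.** Computation of a locally best approximation.

> Given the data $A$ and the parameters (4):
>
> 1. Draw $t$ uniformly from $\{T+1,\dots,2T\}$.
> 2. Put $A_t=A$. For $k=t,\dots,1$, put $A_{k-1}=A_k-sE_k$, with independent standard Gaussian vectors $E_k$.
> 3. Put $\mathbf X_0=\mathrm{start}(A_0)$. For $k=1,\dots,t$, let $\mathbf X_k$ maximize $g(\cdot,A_k)$ among
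>    - the earlier points $\mathbf X_0,\dots,\mathbf X_{k-1}$,
>    - the neighbours of $\mathbf X_{k-1}$ for the data $A_{k-1}$,
>    - the point $\mathrm{start}(A_k)$.
> 4. Apply Newton steps for the data $A$, beginning at $\mathbf X_t$.

Steps 1–3 use $\mathrm{poly}(N,T)$ operations and at most $2T+1$ calls of $\mathrm{start}$.

**Theorem 1.** *Fix the order $d$, and let the ranks be admissible. Let $\mathcal A\in\mathbb T$ be Gaussian, with an arbitrary mean of norm at most 1 and a covariance between $\sigma^2\mathbf I$ and $\mathbf I$. Take $\rho_0=\theta^{16^p}$, so that $T$, $1/\gamma$ and $1/\rho_0$ are polynomially bounded in $N/\sigma\delta$.*

*With probability at least $1-\delta$ over $\mathcal A$ and the random choices of the algorithm, $\mathbf X_t$ satisfies (3), and step 4 converges to a point $\mathbf X_*$ with the following properties.*

1. *It is a local maximizer of $g(\cdot,A)$, with $\mathbf H\preceq-\frac\gamma2\mathbf I$ and $\tau\ge\rho_0/2$.*
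2. *The $i$th Newton iterate is within distance $2^{-2^i}$ of $\mathbf X_*$.*
3. *We have $g(\mathbf X_*,A)\ge g(\mathrm{start}(A),A)$.*

The solution belongs to the given tensor $\mathcal A$ itself. The algorithm does not know the mean or the covariance. The proof takes up the rest of this section.

### 3.1 The walk

In the *forward model*, $A_0$ has the distribution of the input and $A_k=A_{k-1}+sE_k$ for all $k\ge1$. The points $\mathbf X_k$ are computed as in step 3, also for $k>t$, and $t$ is independent of the walk. Thus $\mathbf X_k$ is independent of the later increments.

**Lemma 4.** *The distributions of $(t,A_0,\dots,A_t)$ in Table 1 and in the forward model are at total variation distance at most $\delta/4$.*

*Proof.* Condition on $t$ and the increments, which have the same distribution in both models. Put $Z=s(E_1+\dots+E_t)$. The two distributions of $A_0$ are Gaussian, with the same covariance and with means that differ by $Z$. Their distance is at most $\|Z\|/(2\sigma)$. Finally, $\mathbb E\|Z\|\le s\sqrt{2TD}\le\sigma\delta/2$. □

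From here on we work in the forward model. For $j\le k$, put

$$r(j,k)=g(\mathbf X_k,A_k)-g(\mathbf X_j,A_k).$$

This is nonnegative, because earlier points remain candidates.

**Lemma 5.** *For $1\le m\le T$,*

$$\mathbb E\,r(t,t+m)\lesssim ms^2,\qquad\mathbb E\,r(t-m,t+m)\lesssim ms^2.$$

*Proof.* Put $v_k=\mathbb E\,g(\mathbf X_k,A_k)$. Then $|v_k|\lesssim1$ for $k\le3T$. The increment $A_{j+l}-A_j$ has mean zero and is independent of $(\mathbf X_j,A_j)$. Expanding the polynomial $g(\mathbf X_j,\cdot)$ at $A_j$ therefore gives

$$\mathbb E\,r(j,j+l)=v_{j+l}-v_j+O(ls^2)\qquad(j+l\le3T).$$

Average over $T$ consecutive values of $j$. The differences telescope and leave at most $2l$ terms, so the average is $O(l/T+ls^2)=O(ls^2)$. Take $l=m$ and $l=2m$. □

### 3.2 Conditioning of the Hessian

**Proposition 1.** *There is an event $\Omega$ of probability at least $1-\delta/4-O(\theta)$ on which $\|A_t\|\le M-1$ and the following hold at $(\mathbf X_t,A_t)$.*

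*(a) Every neighbour increases $g$ by at most $O(s^2/\theta)$, and $\|G\|\lesssim s/\theta$.*

*(b) If $\rho\ge\rho_0$, then (3) holds.*

*Proof.* Let $u$ be the conditional expectation of $r(t,t+1)$, given $t$ and $A_0,\dots,A_t$. Define $\Omega$ by

$$\|A_t\|\le M-1,\qquad u\le s^2/\theta.$$

The probability bound follows from Markov's inequality, Lemma 5 and $\mathbb E\|A_t\|^2\le D+2$.

Fix a history in $\Omega$. For a neighbour $\mathbf X'$, put $\phi(A)=g(\mathbf X',A)-g(\mathbf X_t,A)$. With $E=E_{t+1}$, step 3 gives $r(t,t+1)\ge\phi(A_t+sE)$. Hence $u\ge\phi(A_t)-O(s^2)$. The gradient step gains at least $\|G\|^2/(2L)$, so (a) follows.

For (b), let $\phi_\pm$ belong to the neighbours $\mathbf X_t\oplus(\pm hV)$, and let $\lambda$ be the largest eigenvalue of $\mathbf H$. Write

$$\max(\phi_+,\phi_-)=\chi+|\psi|,\qquad\chi=\tfrac12(\phi_++\phi_-),\quad\psi=\tfrac12(\phi_+-\phi_-).$$

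By (2),

$$\mathbb E\,\chi(A_t+sE)\ge\tfrac12\lambda h^2-O(h^3+s^2).$$

Next, $\nabla\psi(A_t)=h\mathbf J^TV+O(h^2)$. Adding a constant to a centred Gaussian variable cannot decrease its mean absolute value. Therefore

$$\mathbb E\,|\psi(A_t+sE)|\ge\sqrt{2/\pi}\;s\,\|\nabla\psi(A_t)\|-O(s^2)\ge\tfrac12sh\rho_0-O(sh^2+s^2).$$

By (4), $h^3\le s^2$, $h^2\le s$ and $sh\rho_0=s^2/\theta^2$. We obtain

$$\frac{s^2}\theta\ \ge\ u\ \ge\ \frac{\lambda h^2}2+\frac{s^2}{2\theta^2}-O(s^2).$$

For small $\theta$ this forces $\lambda\le-s^2/(2\theta^2h^2)=-\gamma$. Finally, (a) gives $\|G\|\lesssim\theta^5\rho_0^4$, whereas $\gamma^2/(8L)=\theta^4\rho_0^4/(32L)$. □

Lemmas 1, 4 and 5 and Proposition 1 do not use the special form (1). They hold whenever $D\lesssim1$ and $g$ is a polynomial of fixed degree, with coefficients $O(1)$, in $A$ and the projectors $\mathbf X^{(n)}\mathbf X^{(n)T}$.

*Remark.* The mechanism is simplest in a discrete setting. Let $g(X,A)=A^TX$ on a subset of $\{0,1\}^D$, with neighbours that can be listed in polynomial time. Lemmas 4 and 5 still apply. If a neighbour $X'\ne X_t$ is at least as good as $X_t$, then $u\ge s/\sqrt{2\pi}$, and this has probability $O(s)$. So steps 1–3 find an exact local optimum with probability at least $1-\delta$. This includes local maximum cuts of arbitrary graphs with Gaussian-perturbed weights. It gives no bound for the ordinary flip algorithm studied in [2, 13].

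### 3.3 Conditioning of the core

By Lemma 2, it remains to bound $\tau$ from below. We first show that the approximating tensor moves little over a typical stretch of the walk.

**Lemma 6.** *For $1\le m\le T$, we have $\mathbb E\,\|(\Pi_{\mathbf X_t}-\Pi_{\mathbf X_{t-m}})\mathcal A_t\|\lesssim s\sqrt m$.*

*Proof.* Put $\mathbf K=\Pi_{\mathbf X_t}-\Pi_{\mathbf X_{t-m}}$ and $Z=A_{t+m}-A_t$. Then

$$(A_t+Z)^T\mathbf K(A_t+Z)=r(t-m,t+m)-r(t,t+m).$$

By Lemma 5, the mean absolute value of this quantity is $O(ms^2)$. The vector $Z$ is independent of $(\mathbf K,A_t)$ and has the same distribution as $-Z$. The odd part $2Z^T\mathbf KA_t$ therefore satisfies the same bound. Its mean absolute value equals $2\sqrt{2/\pi}\,s\sqrt m\;\mathbb E\|\mathbf KA_t\|$. □

**Lemma 7.** *Consider tensors with the symmetries of $\mathbb T$ and with dimension between $R_m$ and $I_m$ in each group $m$. Let $\mathcal C$ be a fixed tensor of this kind plus $\ell$ times a standard Gaussian one. If the ranks are admissible and group $n$ is reduced, then*

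$$\Pr\{\mathrm{sv}_{R_n}(\mathbf C_{(n)})\le\eta\}\lesssim\eta/\ell.$$

*Proof.* Write $R=R_n$. It suffices to bound the smallest singular value of one $R\times R$ submatrix of the unfolding.

If $d_n=1$, admissibility provides a submatrix with independent Gaussian entries of variance at least $\ell^2/d!$. If its smallest singular value is at most $\eta$, some row is within $\sqrt R\,\eta$ of the span of the others. For each row, conditioning on the others shows that this has probability $O(\eta/\ell)$.

If $d_n\ge2$, let two indices of group $n$ run from 1 to $R$, and set all other indices to 1. This gives a symmetric matrix with independent entries on and above the diagonal. It is distributed as $\xi\mathbf I$ plus an independent symmetric matrix, where $\xi$ is Gaussian with variance $\ell^2/(d!R)$. Given the latter matrix, each eigenvalue of the sum lies in $[-\eta,\eta]$ with probability $O(\eta/\ell)$. □

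**Proposition 2.** *If the ranks are admissible and $\rho_0=\theta^{16^p}$, then $\Omega$ and $\tau(\mathbf X_t,A_t)<\rho_0$ hold together with probability $O(\theta)$.*

*Proof.* Put $\kappa_i=\theta^{16^i}$. If $\tau<\kappa_p$, then at most $p-1$ reduced groups have $\tau_n\ge\kappa_p$. One of the $p$ intervals $[\kappa_{i+1},\kappa_i)$, $0\le i<p$, therefore contains none of their values $\tau_n$. With $\kappa=\kappa_i$, the reduced groups split into sets $S\ne\emptyset$ and $U$ such that

$$\tau_n<\kappa^{16}\quad(n\in S),\qquad\tau_n\ge\kappa\quad(n\in U).\tag{5}$$

There are at most $p2^p$ choices of $(i,S)$. We fix one and show that $\Omega$ and (5) hold together with probability $O(\kappa)$.

*Step 1: the subspaces in $U$ are almost known in advance.* Take $m=\lceil\kappa^{20}/s^2\rceil\le T$ and $\ell=s\sqrt m$, so that $\kappa^{10}\le\ell\le2\kappa^{10}$. Put $Z=A_t-A_{t-m}$. By Lemma 6 and Markov's inequality, outside an event of probability $O(\kappa)$ we have

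$$\|Z\|\le\kappa^9,\qquad\|(\Pi_{\mathbf X_t}-\Pi_{\mathbf X_{t-m}})\mathcal A_t\|\le\kappa^9.\tag{6}$$

Assume $\Omega$, (5) and (6). For $n\in U$, unfold the second tensor in (6) along a mode of group $n$, and multiply by $\mathbf X_{t-m,\perp}^{(n)T}$. The term belonging to time $t-m$ vanishes. Since $\tau_n\ge\kappa$, we get

$$\|\mathbf X_{t-m,\perp}^{(n)T}\mathbf X_t^{(n)}\|\le\kappa^8.$$

The left-hand side is the norm of the vector of sines of the principal angles. Hence there is a $\Delta_*$, with components in $U$ only and $\|\Delta_*\|\lesssim\kappa^8$, such that $\mathbf X_{t-m}\oplus\Delta_*$ and $\mathbf X_t$ have the same subspaces in $U$.

*Step 2: we drop the rank constraints in $S$.* For $\Delta$ with components in $U$, let $\mathcal C(\Delta,A)$ be obtained by multiplying $\mathcal A$ by $(\mathbf X_{t-m}\oplus\Delta)^{(n)T}$ in the modes of the groups $n\in U$ only. Put

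$$f(\Delta,A)=\|\mathcal C(\Delta,A)\|^2,\qquad\mathcal C_*=\mathcal C(\Delta_*,A_t).$$

Let $\Pi_S$ project the modes of the groups in $S$ onto the subspaces of $\mathbf X_t$. Since $s/\theta\le\kappa^{16}$, Proposition 1(a) and Lemma 3 give

$$\|(\mathbf I-\Pi_S)\mathcal C_*\|\lesssim\kappa^{16}.\tag{7}$$

Now $f=\|\Pi_S\mathcal C\|^2+\|(\mathbf I-\Pi_S)\mathcal C\|^2$. The first term is $g$ with the subspaces in $S$ held fixed, so its gradient at $(\Delta_*,A_t)$ is $O(s/\theta)$. The gradient of the second term is $O(\kappa^{16})$ by (7). Fix a group $n_0\in S$. Using (5) and (7) once more, we obtain

$$\|\nabla_\Delta f(\Delta_*,A_t)\|\lesssim\kappa^{16},\qquad\mathrm{sv}_{R_{n_0}}\big((\mathbf C_*)_{(n_0)}\big)\lesssim\kappa^{16}.\tag{8}$$

*Step 3: linearization.* Expand $\nabla_\Delta f$ and $\mathcal C$ at $(0,A_{t-m})$. The displacements are $O(\kappa^8)$, so

$$G'+\mathbf H'\Delta_*+\mathbf J'Z=O(\kappa^{16}),\tag{9}$$

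$$\mathcal C_*=\mathcal C_0+\mathbf L'\Delta_*+\mathbf PZ+O(\kappa^{16}).\tag{10}$$

Here $G'$, $\mathbf H'$ and $\mathbf J'$ are the gradient, Hessian and mixed derivative of $f$. Further, $\mathcal C_0=\mathcal C(0,A_{t-m})$, $\mathbf L'=\partial\mathcal C/\partial\Delta$ and $\mathbf PZ=\mathcal C(0,Z)$. The map $\mathbf P$ has orthonormal rows.

For $n\in U$, the unfolding of $\mathcal C_*$ has $R_n$th singular value at least $\tau_n\ge\kappa$. That of $\mathcal C_0$ is therefore at least $\kappa/2$. The function $f$ has the form (1), with $U$ as its set of reduced groups. Lemma 2 gives

$$\|(\mathbf I-\mathbf P^T\mathbf P)\mathbf J'^T\Delta\|\ge\kappa\|\Delta\|\quad\text{for all }\Delta.\tag{11}$$

Now condition only on $t$ and the walk up to time $t-m$. This fixes all coefficients in (9) and (10), while $Z$ is centred Gaussian with covariance $\ell^2\mathbf I$. We may assume (11) and $\|A_{t-m}\|\le M$, since otherwise $\Omega$, (5) and (6) cannot all occur. It remains to bound the probability that some $\Delta_*=O(\kappa^8)$ satisfies (8)–(10).

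*Step 4: two cases.* Suppose first that $\mathbf H'$ has a unit eigenvector $V$ whose eigenvalue has modulus at most $\kappa^4$. Then (9) implies

$$V^TG'+V^T\mathbf J'Z=O(\kappa^{12}).$$

By (11), the left-hand side is Gaussian with standard deviation at least $\kappa^{11}$. The probability is thus $O(\kappa)$.

Otherwise, (9) determines $\Delta_*$ from $\mathbf J'Z$ up to $O(\kappa^{12})$. This case includes $U=\emptyset$. By (10),

$$\mathcal C_*=\mathcal C_1(\mathbf J'Z)+\mathbf PZ+O(\kappa^{12})\tag{12}$$

for a fixed affine map $\mathcal C_1$. Condition also on $\mathbf J'Z$. For a unit vector $W$, the conditional standard deviation of $W^T\mathbf PZ$ is

$$\ell\min_\Delta\|\mathbf P^TW+\mathbf J'^T\Delta\|\ \ge\ \ell\min_{x\ge0}\max\{\kappa x,\ 1-\|\mathbf J'\|x\}\ =\ \frac{\ell\kappa}{\kappa+\|\mathbf J'\|}\ =:\ \ell',$$

where we used (11). Note that $1/\ell'\lesssim\kappa^{-11}$. Conditionally, $\mathbf PZ$ is therefore distributed as $\ell'$ times a standard Gaussian tensor plus an independent tensor. By (12) and Lemma 7, the second inequality in (8) has probability $O(\kappa^{12}/\ell')=O(\kappa)$. □

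*Proof of Theorem 1.* Combine Propositions 1 and 2 with Lemma 2. In the forward model, the conditions $\|A_t\|\le M$, $\tau\ge\rho_0$ and (3) hold together with probability at least $1-\delta/4-O(\theta)$. They depend only on $(t,A_0,\dots,A_t)$. By Lemma 4, they hold for the algorithm with probability at least $1-\delta/2-O(\theta)\ge1-\delta$.

Lemma 1 gives the convergence, the rate and the bound on the Hessian. Step 4 moves the point by at most $\gamma$, so $\tau$ changes by $O(\gamma)$, which is less than $\rho_0/2$. Property 3 holds because $\mathrm{start}(A)$ is a candidate at time $t$ and step 4 does not decrease $g$. □

The conditions for success can be tested. Repeating the algorithm on the same input with $\delta=1/2,1/4,\dots$ gives a procedure that stops almost surely and returns only certified starting points.

## 4 Variants for Dimensionality Reduction in ICA

We follow the numbering of the four variants in [10].

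**Variants 1 and 2.** A stack of $J$ symmetric $I\times I$ matrices corresponds to $(d_1,d_2)=(2,1)$. In Variant 1 both groups have rank $R$, which is admissible because $R\le R(R+1)/2$. In Variant 2 the second group is not reduced. Theorem 1 covers both when the matrices carry symmetric Gaussian noise.

**Variant 3.** A supersymmetric tensor corresponds to $p=1$, and every rank is admissible for $d\ge2$. For $R=1$, the limit in Theorem 1 is a real eigenvector with nonzero eigenvalue. The mean may be zero, so this includes pure Gaussian tensors.

**Variant 4 and sample statistics.** In practice the noise enters the observations, and the error of a sample cumulant is not Gaussian. We then run the walk on the observations themselves.

Let $\mathbf Y\in\mathbb R^{I\times K}$ contain $K$ samples. Let each of $\mathcal A_1(\mathbf Y),\dots,\mathcal A_J(\mathbf Y)$ be a sample cumulant of order 2, 3 or 4, or a symmetrized lagged sample covariance, multiplied by a weight in $[0,1]$. For $\mathbf X\in\mathbb R^{I\times R}$ with orthonormal columns and $R<I$, we maximize

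$$g(\mathbf X,\mathbf Y)=\sum_j\|\mathcal A_j(\mathbf X^T\mathbf Y)\|^2.\tag{13}$$

This includes the sample versions of Variants 3 and 4, and of Variant 2 with lagged covariances. Let $\mathbf F(\mathbf Y)$ consist of the first unfoldings of all $\mathcal A_j(\mathbf Y)$, placed side by side. The matrix $\mathbf F(\mathbf X^T\mathbf Y)$ takes the place of $\mathbf B_{(1)}$ in the definitions of $\tau$ and of the exchanges, where we use $d_1=4$.

**Theorem 2.** *Let $\mathbf Y$ be Gaussian, with mean of norm at most 1 and covariance between $\sigma^2\mathbf I$ and $\mathbf I$ as a vector in $\mathbb R^{IK}$. Let $0<\mu\le1$ and $N=\max(I,J,K,1/\mu)$. Apply Table 1 to (13), with data $\mathbf Y$ and $\rho_0=\theta$, so that $T$ and $1/\gamma$ are polynomially bounded in $N/\sigma\delta$.*

*With probability at least $1-\delta$, either $\mathrm{sv}_R(\mathbf F(\mathbf Y))<\mu$, or step 4 converges to a local maximizer of (13) that satisfies $\mathbf H\preceq-\frac\gamma2\mathbf I$ and properties 2 and 3 of Theorem 1.*

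In the ICA model one conditions on the sources and rescales. The sources are then arbitrary, and the Gaussian noise may be coloured in space and time. The condition involving $\mu$ asks only that the statistics have $R$ significant dimensions. It requires no gap between the $R$th singular value and the next.

*Proof.* Lemmas 1, 4 and 5 and Proposition 1 apply to (13). It suffices to show that $\rho\ge\theta$ on $\Omega$ whenever the data $\mathbf Y$ at time $t$ satisfy $\mathrm{sv}_R(\mathbf F(\mathbf Y))\ge\mu$.

The statistics transform multilinearly, so $\mathcal A_j(\mathbf X^T\mathbf Y)$ is the core of $\mathcal A_j(\mathbf Y)$. The proof of Lemma 3 applies to all these cores together. It shows that rows $R,\dots,I$ of $\mathbf Q^T\mathbf F(\mathbf Y)$ have norm $O(\tau+s/\theta)$. Hence $\mu\lesssim\tau+s/\theta$. Since $1/\mu\le N$ and $\theta$ is small, this gives $1/\tau\lesssim1$.

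Write $\mathbf Z=\mathbf X^T\mathbf Y$, $g=\varphi(\mathbf Z)$ and $\boldsymbol\Psi=\nabla\varphi(\mathbf Z)$. The gradient $G$ is the matrix $\mathbf X_\perp^T\mathbf Y\boldsymbol\Psi^T$. Varying $\mathbf X_\perp^T\mathbf Y$ leaves $\boldsymbol\Psi$ unchanged, so $\rho\ge\mathrm{sv}_R(\boldsymbol\Psi)$.

Let $e_j$ be the order of $\mathcal A_j$, and let $\mathbf B_j$ be the first unfolding of its core. Differentiating $\varphi(\mathbf S\mathbf Z)$ at $\mathbf S=\mathbf I$ gives

$$\boldsymbol\Psi\mathbf Z^T=\sum_j2e_j\mathbf B_j\mathbf B_j^T\succeq4\tau^2\mathbf I.$$

Since $\|\mathbf Z\|\le M$, we conclude that $\rho\ge4\tau^2/M\ge\theta$. □

## 5 Conclusion

For Gaussian-perturbed tensors of fixed order, the region of quadratic convergence around a locally best low multilinear rank approximation can be reached in polynomial time, with any prescribed probability below 1. The result covers all admissible ranks and the symmetric structures used in ICA. It extends to sample statistics of noisy observations when these have $R$ significant dimensions.

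The optimum is local, and the cost is polynomial in the inverse failure probability. We have not proved a polynomial bound on the expected running time. It also remains open whether the standard iterations, started from the truncated HOSVD without a walk, satisfy a similar bound.
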